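\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ou}{\overline{u}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Short Proof of Convergence Rates for the Inexact Adaptive DC Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We give a short self-contained proof of the convergence rates that Khanh, Khoa, Mordukhovich, Tran, and Vo obtained for their inexact adaptive difference-of-convex algorithm. The Polyak-\L ojasiewicz inequality is applied at the minimizer of the {\em sum} of the two convex components, each tilted by the current approximate subgradient. One argument then covers both smoothness assumptions of the theorem, without Ekeland's principle, subdifferential sum rules, or weak compactness. The objective need not be locally Lipschitz, and for positive exponents the tolerances need not depend on the exponent. An example shows that, when only the first component is smooth, the inequality on which the theorem rests does not follow from the Polyak-\L ojasiewicz property of the objective. It does follow from that property for the negative of the objective.

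\noindent{\bf Keywords.} DC programming, inexact algorithms, Polyak-\L ojasiewicz inequality, Fenchel-Young gaps, convergence rates

\noindent{\bf Mathematics Subject Classification (2020).} 49J52, 65K05, 90C26}
\end{quote}

\section{Introduction}\label{sec:intro}

The {\em difference-of-convex algorithm} (DCA) of Pham Dinh and Le Thi \cite{DCA97} minimizes $f=g-h$, with $g$ and $h$ convex, by repeatedly linearizing $h$ and solving the resulting convex problem. Its speed is usually studied through inequalities of Polyak-\L ojasiewicz (PL) type, along the lines of Attouch and Bolte \cite{AB09}. In finite dimensions, such results are available for DCA itself \cite{LHP18}, for its accelerated form \cite{ijcai}, and for its boosted forms \cite{AFV18,AV20,BMMN}. They rely on the fact that an exact step supplies a small subgradient at an iterate.

An inexact step need not supply one. Khanh, Khoa, Mordukhovich, Tran, and Vo \cite{KKMTV} addressed this difficulty for their {\em inexact adaptive DCA} (I-ADCA), which works in a Hilbert space with approximate subgradients and approximate solutions of the subproblems. Their main result \cite[Theorem~4.4]{KKMTV} gives finite, linear, or sublinear convergence of the values, according to the PL exponent $\theta$, when one of $g,h$ is smooth. The proof first uses weak compactness to show that cluster points are critical. It then applies a Br{\o}ndsted-Rockafellar lemma, derived from Ekeland's principle, to each component. To return from the resulting auxiliary points to the iterates, it uses local Lipschitz continuity of $f$ and a tolerance tightened from $\e_k$ to $\e_k^{1/\theta}$. A lemma on implicit recurrences from \cite{AFV18} concludes the argument.

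We know of no other proof of this theorem. The closest later work is by Xu, Li, and Pong \cite{XLP}, who study approximate subgradients of weakly convex functions in finite dimensions. They also pass to an auxiliary point by a relation of Br{\o}ndsted-Rockafellar type, and they control the function value there without Lipschitz continuity \cite[Lemma~2.2]{XLP}. Note that $g-h$ need not be weakly convex when $h$ is nonsmooth.

The present paper keeps the idea of an auxiliary point but chooses it differently. If $v^k$ is the approximate subgradient used at iteration $k$, we take
\[
p^k:=\operatorname*{argmin}_{x\in\HH}\big[g(x)+h(x)-2\la v^k,x\ra\big].
\]
Up to a constant, the function minimized here is the sum of two {\em nonnegative} gap functions whose difference is $f$. Both gaps at $p^k$ are at most twice the decrease $\Delta_k$ of the objective in that iteration. Hence $f(p^k)$ is within $O(\Delta_k)$ of the current value, and the smooth gap has gradient $O(\sqrt{\Delta_k})$ at $p^k$. The PL inequality at $p^k$ then gives an {\em explicit} recurrence $r_{k+1}\le r_k-cr_k^{q}$ for the errors, from which the rates can be read off.

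The other ingredients are known. The use of strong convexity at a midpoint is taken from the proof of \cite[Lemma~3.4]{KKMTV}. For exact DCA, the gaps are Bregman distances, as used in \cite{FFS,OLP}. The gradient bound for nonnegative functions is Glaeser's inequality \cite{Glaeser}, the covering argument for uniform PL constants is that of \cite{AB09,BST14}, and the explicit recurrence is classical \cite{Polyak}. We include their short proofs and use no result of \cite{KKMTV}.

One hypothesis requires care. The constants in \cite[Theorem~4.4]{KKMTV} are those of the uniform PL inequality in \cite[Lemma~4.2]{KKMTV}, which concerns subgradients of $f$ when $h$ is smooth and subgradients of $-f$ when $g$ is smooth. We prove the rates for exactly these constants, and we prove that the constants exist under the PL property of $f$ and of $-f$, respectively. For smooth $g$, \cite[Lemma~4.2(iii)]{KKMTV} asserts that the PL property of $f$ is enough. Example~\ref{ex:sign} shows that it is not, and that all three rates may then fail.

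Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:gap} describes the algorithm and estimates its gap functions. The rates are proved and their hypotheses discussed in Section~\ref{sec:rates}, and Section~\ref{sec:conc} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real Hilbert space, $B(u,\rho)$ its open ball with center $u$ and radius $\rho$, and $\Gamma(\HH)$ the set of proper, lower semicontinuous (l.s.c.), convex functions $\HH\to(-\infty,\infty]$. For $\Phi\in\Gamma(\HH)$ and $\e\ge0$, the inclusion $v\in\partial_\e\Phi(u)$ means that
\[
\Phi(u)-\la v,u\ra\le\Phi(x)-\la v,x\ra+\e\quad\text{for all }x\in\HH,
\]
and $\partial\Phi:=\partial_0\Phi$. Given $\sigma>0$, we call $\Phi$ {\em $\sigma$-strongly convex} if $\Phi-\frac\sigma2\|\cdot\|^2$ is convex. If such a function is nonnegative, then $0\le2\Phi(\frac{x+y}2)\le\Phi(x)+\Phi(y)-\frac\sigma4\|x-y\|^2$, and so
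\begin{equation}\label{eq:mid}
\frac\sigma4\|x-y\|^2\le\Phi(x)+\Phi(y)\quad\text{for all }x,y\in\HH.
\end{equation}
Applied to $\Phi-\inf\Phi$, this shows that minimizing sequences are Cauchy. Thus $\Phi$ has a unique minimizer.

Let $\psi:\HH\to(-\infty,\infty]$ and $u\in\dom\psi$. The {\em regular subdifferential} $\partial_F\psi(u)$ consists of all $\xi$ such that $\psi(x)\ge\psi(u)+\la\xi,x-u\ra+o(\|x-u\|)$ as $x\to u$. The {\em limiting subdifferential} $\partial_M\psi(u)$ consists of the weak limits of sequences $\xi_j\in\partial_F\psi(x_j)$ with $x_j\to u$ and $\psi(x_j)\to\psi(u)$. Both sets are empty outside $\dom\psi$. For a Fr\'echet differentiable function $Q$, it is immediate from these definitions that
\begin{equation}\label{eq:fermat}
u\text{ minimizes }\psi+Q\quad\Longrightarrow\quad-\nabla Q(u)\in\partial_F\psi(u)\subset\partial_M\psi(u).
\end{equation}

We use the PL property in the form of \cite[Definition~4.1]{KKMTV}, with $0^0:=0$ throughout.

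\begin{Definition}\label{def:PL}
A proper function $\psi$ has the {\sc PL property} if its restriction to $\dom\psi$ is continuous and every $\ou$ with $0\in\partial_M\psi(\ou)$ admits $C,\rho>0$ and $\theta\in[0,1)$ such that
\[
|\psi(x)-\psi(\ou)|^\theta\le C\|\xi\|\quad\text{whenever }x\in B(\ou,\rho)\text{ and }\xi\in\partial_M\psi(x).
\]
\end{Definition}

\section{Inexact Adaptive DCA and Its Gap Functions}\label{sec:gap}

From now on, $f:=g-h$ with $g,h\in\Gamma(\HH)$, and the following conditions are in force.
\begin{enumerate}
\item[{\bf(H1)}] $h$ is finite and continuous on $\HH$, and $\inf f>-\infty$.
\item[{\bf(H2)}] $g+h$ is $\sigma$-strongly convex, where $\sigma>0$.
\end{enumerate}
In \cite{KKMTV}, $\sigma$ is the sum $\sigma_g+\sigma_h$ of the strong convexity moduli of the components.

I-ADCA starts from $u^0\in\dom f$. At iteration $k$, it selects a point $w^k$ whose value is at most $f(u^k)$, an $\e_k$-subgradient $v^k$ of $h$ at $w^k$, and an $\e_k$-minimizer $u^{k+1}$ of $g-\la v^k,\cdot\ra$. The last two choices are repeated with smaller $\e_k$ until the tolerance is small relative to the step. All that we need to know about the accepted iterates is that, for every $k\ge0$,
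\begin{equation}\label{eq:alg}
f(w^k)\le f(u^k),\qquad v^k\in\partial_{\e_k}h(w^k)\cap\partial_{\e_k}g(u^{k+1}),\qquad 0\le\e_k\le\frac{\sigma}{32}\|u^{k+1}-w^k\|^2.
\end{equation}
In particular, $u^k,w^k\in\dom f$. Define the {\em Fenchel-Young gap functions}
\[
G_k:=g-\la v^k,\cdot\ra-\inf\big(g-\la v^k,\cdot\ra\big),\qquad
H_k:=h-\la v^k,\cdot\ra-\inf\big(h-\la v^k,\cdot\ra\big).
\]
By the inclusion in \eqref{eq:alg}, both infima are finite and
\begin{equation}\label{eq:gaps}
G_k,H_k\ge0,\qquad G_k(u^{k+1})\le\e_k,\qquad H_k(w^k)\le\e_k,\qquad f=G_k-H_k+\text{const}.
\end{equation}
The sum $\Phi_k:=G_k+H_k$ is nonnegative and $\sigma$-strongly convex. Let $p^k$ be its minimizer, and put
\[
\Delta_k:=f(u^k)-f(u^{k+1}),\qquad S_k:=\{x\in\HH\mid\Phi_k(x)\le2\Delta_k\}.
\]

\begin{Lemma}\label{lem:gap}
Sequences satisfying \eqref{eq:alg} have the following properties.

{\bf(i)} $u^{k+1},w^k,p^k\in S_k$ and $4\e_k\le f(w^k)-f(u^{k+1})\le\Delta_k$. Consequently, $f(u^k)$ decreases to a finite limit $\bar f$, while $\Delta_k\to0$ and $\e_k\to0$.

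{\bf(ii)} Every $x\in S_k$ satisfies $\|x-u^{k+1}\|^2\le16\Delta_k/\sigma$ and $|f(x)-f(u^{k+1})|\le4\Delta_k$.
\end{Lemma}

\begin{proof}
Let $T:=\Phi_k(u^{k+1})+\Phi_k(w^k)$. By \eqref{eq:alg} and \eqref{eq:mid} we have $4\e_k\le T/2$, and so \eqref{eq:gaps} gives
\[
f(w^k)-f(u^{k+1})=T-2G_k(u^{k+1})-2H_k(w^k)\ge T-4\e_k\ge T/2\ge4\e_k.
\]
The left-hand side is at most $\Delta_k$. Hence $T\le2\Delta_k$, and (i) follows because $\inf f>-\infty$. For $x\in S_k$, we have $\Phi_k(x)+\Phi_k(u^{k+1})\le4\Delta_k$. This sum dominates $\frac\sigma4\|x-u^{k+1}\|^2$ by \eqref{eq:mid}. It also dominates $|f(x)-f(u^{k+1})|$, since $|G_k-H_k|\le\Phi_k$. This proves (ii).
\end{proof}

\section{Convergence Rates under the Polyak-\L ojasiewicz Inequality}\label{sec:rates}

Throughout this section, we assume \eqref{eq:alg}, condition (K), and one of the conditions (Sg), (Sh):
\begin{enumerate}
\item[{\bf(K)}] The set $\{u^k\mid k\ge0\}$ is relatively compact in the norm topology.
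\item[{\bf(Sg)}] $g$ is Fr\'echet differentiable on $\HH$ with a locally Lipschitz gradient.
\item[{\bf(Sh)}] $h$ is Fr\'echet differentiable on $\HH$ with a locally Lipschitz gradient.
\end{enumerate}
By (K), the set $\Omega$ of strong cluster points of $\{u^k\}$ is nonempty and compact, and $\dist(u^k;\Omega)\to0$. To treat both smoothness conditions at once, set
\[
(\psi,P_k,Q_k):=\begin{cases}(f,\,G_k,\,H_k)&\text{under (Sh)},\\(-f,\,H_k,\,G_k)&\text{under (Sg)}.\end{cases}
\]
Then $Q_k$ is the smooth gap and $\psi=P_k-Q_k+\text{const}$. Therefore $\psi+2Q_k=\Phi_k+\text{const}$ is minimized at $p^k$, and \eqref{eq:fermat} yields the key inclusion
\begin{equation}\label{eq:key}
-2\nabla Q_k(p^k)\in\partial_F\psi(p^k).
\end{equation}
The first lemma shows that this subgradient is small.

\begin{Lemma}\label{lem:grad}
There is $M>0$ such that $\|\nabla Q_k(x)\|\le M\sqrt{\Delta_k}$ for all large $k$ and all $x\in S_k$.
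\end{Lemma}

\begin{proof}
The gradient $\nabla Q_k$ differs from that of the smooth component by a constant vector. By (K), there are thus $L,\rho>0$, independent of $k$, such that $\nabla Q_k$ is $L$-Lipschitz on $B(u^{k+1},2\rho)$. For large $k$, Lemma~\ref{lem:gap} gives $S_k\subset B(u^{k+1},\rho)$ and $\sqrt{\Delta_k}<\rho$. If $x\in S_k$, $\|e\|=1$, and $0<t<\rho$, then $Q_k(x)\le2\Delta_k$ and Taylor's formula imply that
\[
0\le Q_k(x-te)\le2\Delta_k-t\la\nabla Q_k(x),e\ra+\frac L2t^2.
\]
Hence $\|\nabla Q_k(x)\|\le2\Delta_k/t+Lt/2$. Letting $t\downarrow\sqrt{\Delta_k}$ proves the claim with $M:=2+L/2$.
\end{proof}

The second lemma supplies the constants in terms of which the rates are stated.

\begin{Lemma}\label{lem:unif}
If $\psi$ has the PL property, then there are $C,\delta>0$ and $\theta\in[0,1)$ such that
\begin{equation}\label{eq:UPL}
|f(x)-\bar f|^\theta\le C\|\xi\|\quad\text{whenever }\dist(x;\Omega)\le\delta\text{ and }\xi\in\partial_M\psi(x).
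\end{equation}
\end{Lemma}

\begin{proof}
Let $\ou\in\Omega$. By Lemma~\ref{lem:gap}, $f(p^k)\to\bar f$ and a subsequence of $\{p^k\}$ converges to $\ou$. Since $f$ is l.s.c., we get $\ou\in\dom f$, and continuity on the domain gives $f(\ou)=\bar f$. Now \eqref{eq:key} and Lemma~\ref{lem:grad} show that $0\in\partial_M\psi(\ou)$. So the inequality in \eqref{eq:UPL} holds on an open ball around $\ou$, with constants depending on $\ou$. Shrink the ball so that $|f-\bar f|\le1$ on its intersection with $\dom f$. Finitely many such balls cover the compact set $\Omega$, and hence also $\{x\mid\dist(x;\Omega)\le\delta\}$ for some $\delta>0$. Take the largest of their constants $C$ and the largest of their exponents $\theta$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $C,\delta>0$ and $\theta\in[0,1)$ be any constants satisfying \eqref{eq:UPL}, for instance those given by Lemma~{\rm\ref{lem:unif}}. Then the errors $r_k:=f(u^k)-\bar f$ behave as follows.

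{\bf(i)} Let $\theta=0$. Suppose that, for large $k$, we have $v^k\in\partial h(w^k)$ under {\rm(Sg)} and $v^k\in\partial g(u^{k+1})$ under {\rm(Sh)}. Then $r_k=0$ for all large $k$.

{\bf(ii)} If $\theta\in(0,1/2]$, then there is $c\in(0,1)$ such that $r_{k+1}\le(1-c)r_k$ for all large $k$.

{\bf(iii)} If $\theta\in(1/2,1)$, then there is $\eta>0$ such that $r_k\le\eta k^{\frac1{1-2\theta}}$ for all large $k$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:gap}, we can choose $k_0$ such that, for $k\ge k_0$, the set $S_k$ lies within distance $\delta$ of $\Omega$, $\Delta_k\le1$, and Lemma~\ref{lem:grad} applies.

Let $\theta>0$ and $q:=\max\{1,2\theta\}$. We use Lemma~\ref{lem:gap}(ii) at $p^k$ and then \eqref{eq:UPL} with the subgradient \eqref{eq:key}. For $k\ge k_0$, this gives
\[
r_k\le|f(p^k)-\bar f|+5\Delta_k\le\big(2CM\sqrt{\Delta_k}\big)^{1/\theta}+5\Delta_k\le N\Delta_k^{1/q},\qquad N:=(2CM)^{1/\theta}+5.
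\]
Since $\Delta_k=r_k-r_{k+1}$, it follows with $c:=N^{-q}\in(0,1)$ that
\begin{equation}\label{eq:rec}
r_{k+1}\le r_k-c\,r_k^q\quad\text{for all }k\ge k_0.
\end{equation}
For $q=1$, this is (ii). For $q=2\theta>1$, we may assume that all $r_k$ are positive, since otherwise they vanish eventually. Convexity of $t\mapsto t^{1-q}$ and \eqref{eq:rec} yield
\[
r_{k+1}^{1-q}-r_k^{1-q}\ge(q-1)r_k^{-q}(r_k-r_{k+1})\ge(q-1)c.
\]
Summing gives $r_k^{1-q}\ge(q-1)ck/2$ for $k\ge2k_0$, which is (iii).

In (i), put $x^k:=w^k$ under (Sg) and $x^k:=u^{k+1}$ under (Sh). For large $k$, the point $x^k\in S_k$ minimizes $P_k=\psi+Q_k+\text{const}$, so $-\nabla Q_k(x^k)\in\partial_M\psi(x^k)$ by \eqref{eq:fermat}. These subgradients tend to zero by Lemma~\ref{lem:grad}. Thus \eqref{eq:UPL} with $\theta=0$ forces $f(x^k)=\bar f$ for large $k$. Lemma~\ref{lem:gap}(i) then gives $\bar f\le f(u^{k+1})\le f(x^k)=\bar f$.
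\end{proof}

\begin{Remark}\rm
Theorem~\ref{thm:main} contains \cite[Theorem~4.4]{KKMTV}. The setting of that theorem includes our (H1) and (H2), and its assumptions (A2), (A3), (A4) imply (Sg), (Sh), (K), respectively. Its constants are those of \cite[Lemma~4.2(ii),(iii)]{KKMTV}, that is, of \eqref{eq:UPL}. Its algorithm uses the tolerance $\e_k^{1/\theta}\le\e_k\le1$ for the component not assumed smooth, and so satisfies \eqref{eq:alg}. For $\theta=0$, we read this tolerance as its limit as $\theta\downarrow0$, which is zero once $\e_k<1$. This is the exactness required in assertion (i).
\end{Remark}

It remains to explain why Lemma~\ref{lem:unif} asks for the PL property of $-f$ under (Sg). The sign is immaterial for $\mathcal C^1$ functions. It is also immaterial for continuous subanalytic functions on $\R^n$, where both $f$ and $-f$ have the property \cite{BDL07}; the use of $-f$ for smooth $g$ goes back to that setting \cite{LHP18}. Related conditions involving the Clarke and symmetric subdifferentials appear in \cite{AV20,BMMN}. In general the sign matters, as the next example shows.

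\begin{Example}\label{ex:sign}\rm
Let $\varphi(x):=a\exp(-1/x^2)$ and $\varphi(0):=0$, with $a>0$ so small that $|\varphi''|\le1/2$ on $\R$. On $\HH:=\R^2$, define
\[
g(x,y):=\frac{x^2+y^2}2,\qquad h(x,y):=\Big(\frac{x^2}2-\varphi(x)\Big)+\Big(\frac{y^2}2-\exp(-|y|)\Big).
\]
The function $g$ is strongly convex with a Lipschitz gradient. The function $h$ is convex, since $\varphi''\le1/2$ and $t\mapsto t^2/2-\exp(-t)$ is convex and increasing on $[0,\infty)$. The objective $f(x,y)=\varphi(x)+\exp(-|y|)$ is positive and locally Lipschitz. It is smooth where $y\ne0$ and has no regular subgradients where $y=0$. Hence the second coordinate of every element of $\partial_Mf(x,y)$ has absolute value $\exp(-|y|)>0$. So $f$ has the PL property, and the inequality of Definition~\ref{def:PL} even holds near every point with every exponent.

Consider the iterates
\[
w^k=u^k:=(x_k,0),\qquad v^k:=u^{k+1},\qquad x_0:=1,\quad x_{k+1}:=x_k-\varphi'(x_k).
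\]
We have $v^k\in\partial h(w^k)\cap\partial g(u^{k+1})$, so these steps are admissible for any tolerances. Since $0<\varphi'(x)\le x/2$ for $x>0$, the numbers $x_k$ decrease strictly to $0$. In particular, \eqref{eq:alg} holds with small $\e_k>0$, condition (K) holds, and no $w^k$ is critical, i.e., $\nabla g(w^k)\notin\partial h(w^k)$. Moreover, $r_k=\varphi(x_k)$.

Each of the three conclusions of Theorem~\ref{thm:main} would give $r_k=O(k^{-s})$ for some $s>1$. Choosing $b\in(1/s,1)$, we would obtain
\[
\tau_k:=\frac{\varphi'(x_k)}{x_k}=2x_k^{-4}\varphi(x_k)=O\big(\varphi(x_k)^b\big)=O(k^{-sb}).
\]
The numbers $\tau_k\in(0,1/2]$ would then be summable, and $x_k=\prod_{j<k}(1-\tau_j)$ would have a positive limit, a contradiction. Thus all three conclusions fail. By Theorem~\ref{thm:main}, no constants satisfy \eqref{eq:UPL} with $\psi=-f$, contrary to \cite[Lemma~4.2(iii)]{KKMTV}.
\end{Example}

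\section{Concluding Remarks and Future Research}\label{sec:conc}

The rates of I-ADCA follow from two facts about the sum of the gap functions. Its values at $w^k$ and $u^{k+1}$ are controlled by the decrease of the objective, and its minimizer carries a small exact subgradient of $f$ or $-f$. For $\theta>0$, the proof applies to the unmodified algorithm, so a user does not have to know the exponent in order to obtain the corresponding rate.

Lemma~\ref{lem:gap} requires no smoothness, which enters only through \eqref{eq:key} and Lemma~\ref{lem:grad}. It would be of interest to find substitutes for these two steps when both components are nonsmooth.

\end{document}
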